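\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\title{Universality of ActNet Without the\\ Kolmogorov Superposition Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a one-page, self-contained proof that two ActLayers of fixed
width approximate every continuous function on a compact subset of $\R^d$.
Guilhoto and Perdikaris obtained this result for widths $m>(2+\sqrt2)(2d-1)$
from a version of the Kolmogorov Superposition Theorem (KST). Proofs of the KST
build inner functions that serve all targets at once, by Baire category or by an
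infinite construction, and then sum a series for the outer function. Neither
stage is needed for approximation. A single modification of a nearly optimal
network shows that the infimum $D$ of the error satisfies $D\le(2d/m)D$. This
proves universality for every $m\ge 2d+1$ and for every basis that is dense in
one variable, including the sinusoidal basis that ActNet uses in practice.
\end{abstract}

\section{Introduction}

The Kolmogorov Superposition Theorem \citep{kolmogorov} writes every continuous
function of $d$ variables in terms of addition and univariate functions, with a
number of terms that depends only on $d$. It motivates the ActNet architecture
of \citet{actnet}. Their main theoretical result, Theorem~3.3, says that two
ActLayers suffice for uniform approximation on compact sets. Their proof, and the
comment following the statement, show that the hidden width can be any integer
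$m>(2+\sqrt2)(2d-1)$, whatever the target and the accuracy.

The fixed width is the substance of this result. If the width may grow, one only
has to observe that the sums $\sum_q c_q\exp(a_q\cdot x)$ are dense by the
Stone--Weierstrass theorem; see \citet[Section~2]{ismailov} for a similar
reduction to ridge functions. To fix the width, Guilhoto and Perdikaris quote the
exact representation theorem of \citet{laczkovich} and approximate its univariate
functions by polynomials. The difficulty then lies in the quoted theorem.

Our contributions are the following.
\begin{itemize}
\item We prove fixed-width universality directly. The proof uses no
superposition theorem, no category argument and no infinite series. Its tools are
continuous extension, uniform continuity, the countability of $\Q$ and piecewise
linear interpolation.
\item The same proof covers all widths $m\ge 2d+1$, a range that contains the
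original one.
\item It applies both to the polynomial basis of the original proof and to the
normalized sinusoids of the implemented architecture.
\end{itemize}

\section{Superposition Theorems As A Route To Universality}

In the form due to \citet{lorentz} and \citet{sprecher}, the KST provides
constants $\lambda_p$ and continuous \emph{inner functions} $\phi_q$ such that
every $f\in C([0,1]^d)$ equals
\[
  \sum_{q=1}^{2d+1} g\Big(\sum_{p=1}^d\lambda_p\phi_q(x_p)\Big)
\]
for some continuous \emph{outer function} $g$. The simplest proof we know is that
of \citet{hedberg} and \citet{kahane}; for recent expositions of the theorem see
\citet{morris} and \citet{dzhenzher}. That proof first shows that the inner
functions which approximate a given target to within a fixed fraction of its norm
form an open dense set. It then applies Baire's theorem over a countable dense
family of targets, passes to all targets, and obtains $g$ as a series of
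corrections. \citet{laczkovich} follows this plan on $\R^d$, with additional
estimates on expanding cubes. Constructive proofs, such as that of \citet{braun},
replace category by a limit over infinitely many scales.
Table~\ref{tab:routes} compares what is needed for a complete proof of
universality.

\begin{table}[ht]
\centering
\caption{Ingredients of three proofs of fixed-width universality. Each also
approximates univariate functions in the chosen basis.}
\label{tab:routes}
\small
\begin{tabular}{lccc}
\toprule
 & \textbf{Via Laczkovich} & \textbf{Via Hedberg--Kahane} & \textbf{This paper}\\
\midrule
Width & $>(2+\sqrt2)(2d-1)$ & $2d+1$ & $\ge 2d+1$\\
Staircases and interpolation & yes & yes & yes\\
Separation by adjusting & each stair height & each stair height & one scalar\\
Open dense sets, Baire's theorem & yes & yes & no\\
Countable dense family of targets & yes & yes & no\\
Series for the outer function & yes & yes & no\\
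Estimates on expanding cubes & yes & no & no\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Approximate Superpositions.}
The proposal to give up exactness goes back to \citet{kurkova}. In her
construction, and in those of \citet{igelnik} and \citet{song}, the number of
summands grows as the error decreases. Results that keep this number fixed, such
as those of \citet{lai}, \citet{shen} and \citet{maiti}, invoke the KST.

\paragraph{What Is Borrowed.}
The use of staggered gaps, so that at most $d$ of $2d+1$ summands fail at any
point, is Kolmogorov's. The single outer function is due to Lorentz, and the
rationally independent weights to Sprecher. Replacing given inner functions by
nearby staircases and interpolating a bounded outer function is the density step
of the Hedberg--Kahane proof, which is the closest earlier argument. We make two
changes, which we have not seen elsewhere. First, we take the infimum of the error
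over inner and outer functions together, so that one such step is the whole
proof. Second, we separate points before choosing a grid, so that one scalar and
one common grid replace the choice of stair heights for $m$ systems of cubes.

\section{ActNet -- Universality By Rounding}

\subsection{Theoretical Motivation}

Suppose a network approximates $f$ with residual $r$. We would like to add a
second network that approximates $r$, but this doubles the width unless the two
networks share their inner functions. The classical remedy is to find, in advance,
inner functions suited to every possible residual. We instead adjust the current
inner functions to the one residual at hand. The adjustment is so small that the
existing network barely changes, and the correction can then be absorbed into its
outer function.

\subsection{ActNet Formulation}

Let $\mathcal B\subseteq C(\R)$ be a family of basis functions. An
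\emph{ActLayer} over $\mathcal B$ is a map $A:\R^d\to\R^m$ of the form
\[
  A(x)_q=\sum_{p=1}^d\Lambda_{qp}\,\phi_q(x_p),
  \qquad \phi_q=\sum_{j=1}^N\beta_{qj}\,b_j,
\]
where $b_1,\dots,b_N\in\mathcal B$ and $\Lambda,\beta$ are real matrices. We will
work with functions of the form
\begin{equation}\label{eq:network}
  u(x)=\frac1m\sum_{q=1}^m g\big(h_q(x)\big),
  \qquad h_q(x)=\sum_{p=1}^d\lambda_p\,\phi_q(x_p).
\end{equation}
If $g,\phi_1,\dots,\phi_m$ lie in the linear span of $\mathcal B$, then $u$ is a
composition of two ActLayers. The first has weights $\Lambda_{qp}=\lambda_p$ and
functions $\phi_q$. The second has one output, all weights equal to $1/m$, and the
function $g$. Both may use the same finite list $b_1,\dots,b_N$.

\subsection{Universality}

\begin{definition}
A family $\mathcal B\subseteq C(\R)$ is \emph{complete} if its linear span is
uniformly dense in $C(J)$ for every compact interval $J$.
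\end{definition}

Our main result follows. Appendix~\ref{app:main} contains the entire proof.

\begin{thm}\label{thm:main}
Let $\mathcal B$ be complete, and let $d\ge1$ and $m\ge2d+1$ be integers. For
every compact $X\subseteq\R^d$, every continuous $f:X\to\R$ and every
$\varepsilon>0$, there are ActLayers $A_1:\R^d\to\R^m$ and $A_2:\R^m\to\R$ over
$\mathcal B$ such that
\[
  |f(x)-A_2(A_1(x))|<\varepsilon\qquad\text{for all }x\in X.
\]
The matrices $\Lambda$ of both layers can be taken to have positive entries and
to depend only on $d$ and $m$.
\end{thm}

The monomials are complete by the Weierstrass theorem, and
$(2+\sqrt2)(2d-1)>2d$ for all $d\ge1$. Theorem~\ref{thm:main} therefore contains
Theorem~3.3 of \citet{actnet}, together with its width guarantee.

\subsection{Choice of Basis Functions}

The implementation of ActNet uses the functions
\begin{equation}\label{eq:sin}
  b_{\omega,\theta}(t)=
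  \frac{\sin(\omega t+\theta)-\E[\sin(\omega\xi+\theta)]}{\sigma(\omega,\theta)},
  \qquad \omega\ne0,\quad\theta\in\R,
\end{equation}
where $\xi$ is a standard normal variable and $\sigma(\omega,\theta)>0$ is a
normalizing constant. The original proof treats only polynomials. The next
statement, proved in Appendix~\ref{app:sin}, shows that Theorem~\ref{thm:main}
also covers this basis when frequencies and phases are trainable. It is not
needed to recover the original theorem. For related results on sinusoidal
Kolmogorov--Arnold networks, see \citet{gleyzer}.

\begin{prop}\label{prop:sin}
The family \eqref{eq:sin} is complete.
\end{prop}

\section{Conclusion}

\textbf{Summary.}
Two ActLayers of any width $m\ge2d+1$ are universal. This follows from one
perturbation of a nearly optimal network, without first constructing an exact
representation.

\medskip\noindent\textbf{Limitations.}
Like the original proof, ours gives no bound on the basis size $N$ and says
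nothing about training. It does not produce inner functions valid for all targets,
so it is not a proof of the KST itself.

\medskip\noindent\textbf{Future Work.}
The condition $m>2d$ is used only in the last line of the proof. We do not know
the least width at which two ActLayers are universal.

\appendix

\section{Mathematical Notation}

\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$p$ & Index of an input coordinate, $1\le p\le d$\\
$q,q'$ & Indices of hidden units, between $1$ and $m$\\
$\|\cdot\|$ & Maximum norm of a function on the cube $K$\\
$s(x)$ & The vector $(s(x_1),\dots,s(x_d))$, for a univariate function $s$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Choose an interval $I=[-k,k]$, with $k$ a positive integer, such that
$X\subseteq K:=I^d$. Extend $f$ continuously to $K$ by Tietze's theorem. Fix
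positive numbers $\lambda_1,\dots,\lambda_d$ that are linearly independent over
$\Q$, for instance the logarithms of the first $d$ primes. Let $\mathcal U$ be the
set of functions \eqref{eq:network} on $K$ with arbitrary $g\in C(\R)$ and
$\phi_q\in C(I)$.

Given $u\in\mathcal U$, let $J$ be a compact interval whose interior contains
every $h_q(K)$. Since $g$ is uniformly continuous on $J$, sufficiently small
uniform changes of the $\phi_q$ on $I$ and of $g$ on $J$ change $u$ arbitrarily
little. As $\mathcal B$ is complete, every $u\in\mathcal U$ is thus a uniform limit
of compositions of two ActLayers of the required form. It suffices to show that
the finite number
\[
  D:=\inf_{u\in\mathcal U}\|f-u\|
\]
is zero. Let $\eta>0$, and take $u\in\mathcal U$ with $\|f-u\|<D+\eta$.

\medskip\noindent\textbf{Tilt.}
Adding $\delta t$ to every $\phi_q(t)$ adds $\delta\,\lambda\cdot x$ to every
$h_q(x)$. For distinct $z,z'\in K\cap\Q^d$ we have
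$\lambda\cdot z\ne\lambda\cdot z'$, so each equation
\[
  h_q(z)+\delta\,\lambda\cdot z=h_{q'}(z')+\delta\,\lambda\cdot z'
\]
holds for exactly one $\delta$. Choose $\delta$ outside this countable set of
values, and so small that the inequality $\|f-u\|<D+\eta$ persists. Keeping the
same names for the tilted functions, we now have, for all $q,q'$,
\begin{equation}\label{eq:sep}
  h_q(z)=h_{q'}(z')\ \Longrightarrow\ z=z'\qquad(z,z'\in K\cap\Q^d).
\end{equation}
Put $r:=f-u$ and $w_q:=g\circ h_q+r$, so that $f=\frac1m\sum_q w_q$.

\medskip\noindent\textbf{Round.}
Choose a positive integer $n$ such that $|w_q(x)-w_q(y)|\le\eta$ for all $q$
whenever $x,y\in K$ and $\max_p|x_p-y_p|\le1/n$. Divide $I$ into cells of length
$1/n$, and let $G\subset\Q$ be the finite set of their endpoints. Divide each cell
$[a,b]$ into $m$ equal parts. On this cell, let $s_q$ equal $a$ before the $q$th
part, rise linearly from $a$ to $b$ across that part, and equal $b$ after it.

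Each $s_q:I\to I$ fixes the endpoints of the cells, so it is continuous, and
$|s_q(t)-t|\le1/n$. Moreover, $s_q(t)\notin G$ only if $t$ is interior to the
$q$th part of a cell, which for a given $t$ happens for at most one $q$. Hence,
for every $x\in K$,
\begin{equation}\label{eq:grid}
  s_q(x)\in G^d\quad\text{for all but at most $d$ indices $q$.}
\end{equation}

\medskip\noindent\textbf{Interpolate.}
By \eqref{eq:sep}, the rule
\begin{equation}\label{eq:interp}
  \gamma\big(h_q(z)\big):=r(z)\qquad(z\in G^d,\ 1\le q\le m)
\end{equation}
defines $\gamma$ unambiguously on a finite subset of $\R$. Extend $\gamma$
linearly between consecutive points of this set, and by constants beyond its
extreme points. Then $\gamma\in C(\R)$ and $|\gamma|\le\|r\|$.

Let $\tilde u\in\mathcal U$ have outer function $g+\gamma$ and inner functions
$\phi_q\circ s_q$. Fix $x\in K$ and write $y_q:=s_q(x)\in K$. Then
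$\tilde u(x)=\frac1m\sum_q(g+\gamma)(h_q(y_q))$, and since $g\circ h_q=w_q-r$,
\[
  f(x)-\tilde u(x)
  =\frac1m\sum_{q=1}^m\big[w_q(x)-w_q(y_q)\big]
  +\frac1m\sum_{q=1}^m\big[r(y_q)-\gamma(h_q(y_q))\big].
\]
Each term of the first sum has absolute value at most $\eta$. By \eqref{eq:grid}
and \eqref{eq:interp}, the second sum has at most $d$ nonzero terms, each of
absolute value at most $2\|r\|$. Therefore
\[
  D\le\|f-\tilde u\|\le\eta+\frac{2d}{m}(D+\eta).
\]
As $\eta>0$ was arbitrary, $D\le(2d/m)D$. Since $m>2d$, this forces $D=0$.
\end{proof}

\section{Proof of Completeness of the Sinusoidal Basis}\label{app:sin}

\begin{proof}[Proof of Proposition \ref{prop:sin}]
The span of \eqref{eq:sin} contains $T-\E[T(\xi)]$ for every real trigonometric
polynomial $T$ of any period, because the constant term of $T$ cancels.

Let $J$ be a compact interval, $\psi\in C(J)$ and $\eta>0$. Extend $\psi$ to a
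continuous function on $\R$ with a period $L$ larger than the length of $J$. Take
a continuous $L$-periodic function $\rho\ge0$ that vanishes on $J$ but not
identically. Then $\E[\rho(\xi)]>0$, so after adding a multiple of $\rho$ to
$\psi$ we may assume that $\E[\psi(\xi)]=0$. By the trigonometric Weierstrass
theorem, there is an $L$-periodic trigonometric polynomial $T$ with
$|T-\psi|\le\eta$ on $\R$. It follows that $|\E[T(\xi)]|\le\eta$, and so
$T-\E[T(\xi)]$ is within $2\eta$ of $\psi$ on $J$.
\end{proof}

\end{document}
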